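# Separating Cost from Risk with a Single Boltzmann Policy: A Sharp Threshold for Generic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive Inverse Reinforcement Learning (IRL) seeks both an expert's cost and the expert's risk measure, although cautious behavior can be attributed to either. We determine when one policy in one environment tells them apart. We consider a Boltzmann expert with $n$ state variables, $m$ continuous controls, Gaussian process noise, and $L$ disturbance modes assessed by an arbitrary coherent risk measure. The cost is any bounded continuous function in which one designated state coordinate does not interact with one designated control coordinate, and the value function is nonconstant.

For generic smooth dynamics and $L\le n+m+1$, we prove that the policy on an arbitrarily small box of states determines the cost there, up to a constant, and the risk assigned to every gamble faced there. For every larger $L$ and every bounded box, this fails on an open set of dynamics. Among polytopic risk measures it holds for all $L$. If the cost has the form $c(x)+e(u)$, and bounds on the value function and the number of vertices are known, we estimate the expert's worst-case distributions from $O(D)$ independent demonstrations at rate $D^{-1/2+\eta}$ for every $\eta>0$.

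## 1 Introduction

Consider a robot watching a driver who keeps far behind an erratic car. The driver may dislike being close, or may put great weight on the possibility of sudden braking. These explanations lead to different predictions once the traffic changes, so the robot needs to know which is correct.

Singh, Lacotte, Majumdar and Pavone (2017) proposed to infer both ingredients, representing the attitude toward risk by a *coherent risk measure* (CRM). Their convergence theorem covers a single decision with a known, strictly convex cost. For unknown costs and multi-step decisions they give algorithms without recovery guarantees, and they argue from experiments that reshaping the cost cannot replace the risk measure. This leaves open whether behavior determines the two objects at all.

There are reasons for doubt. Both unknowns are infinite-dimensional, and the risk measure is applied to a value function that depends on both. Moreover, a passive observer cannot vary the stakes or offer a riskless alternative.

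The key observation of this paper is that the dynamics supply the missing variation. A Boltzmann policy is a function of $n+m$ variables. The value function has $n$ variables, and a CRM, owing to its two invariances, has $L-2$. When both numbers are below $n+m$, generic dynamics prevent a change in one function from being absorbed by the other. Two obstacles separate this count from a proof. A CRM need not be differentiable, and the count leaves open the possibility of trading a nonlinear rescaling of values against a change in risk aversion.

*Statement of contributions:* We work with the Boltzmann model of Section 2, which has Gaussian noise, one exclusion restriction on the cost, and a nonconstant value function.

First, we prove that generic dynamics identify the cost and an arbitrary CRM on a bounded observed region if and only if $L\le n+m+1$ (Theorem 7). The genericity condition involves finitely many derivatives of the dynamics and does not depend on the expert.

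Second, we remove the bound on $L$ for polytopic CRMs (Theorem 4). Under additional hypotheses we also treat systems without Gaussian noise (Theorem 5) and linear systems with multiplicative disturbances (Theorem 6).

Third, for costs $c(x)+e(u)$ we give a consistent estimator that requires neither a partition function nor a solution of the forward problem. For polytopes with a bounded number of vertices, it recovers the worst-case distributions and the gradient of the continuation cost at nearly the parametric rate (Theorem 8).

*Related Work:* For risk-neutral experts, the ambiguity of the cost and the restrictions that remove it have been studied extensively (Magnac and Thesmar, 2002; Cao et al., 2021; Rawat and Rust, 2026). Further restrictions have been used to identify discount factors (Abbring and Daljord, 2020) and subjective beliefs (An et al., 2021).

Coherent risk models entered IRL through Majumdar et al. (2017) and Singh et al. (2017). Cheng et al. (2023) identify a cost on three outcomes together with a spectral risk measure, using questions designed by the learner. Liu et al. (2026) also use designed questions, for distortion riskmetrics. Lazzati and Metelli (2025) learn a utility when the reward is known, and single out joint recovery as the hardest version of their problem. Christensen (2019) shows that a robust decision maker's benchmark model and preference parameters are jointly underidentified even with known utility. We know of no earlier theorem that identifies a nonparametric cost together with an arbitrary CRM from one passively observed policy.

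Several tools are borrowed. Counting Taylor coefficients to rule out superpositions goes back to Hilbert (1902). The additive identities that we exclude are analogous to abelian relations of webs (Pereira and Pirio, 2015), and our inversion formula is in the spirit of Gromov (1986, §2.3.8). The estimator uses the pairwise pseudolikelihood of Liang and Qin (2000). Its analysis uses classical extrapolation of analytic functions; see Demanet and Townsend (2019).

## 2 Problem Formulation

### 2.1 Dynamics

Let $n,m\ge1$, $L\ge2$ and $d=n+m$. Consider the system
$$x_{t+1}=f_{w_t}(x_t,u_t)+\sigma\zeta_t .$$
Here $x_t\in\mathbb R^n$, the control lies in a compact box $\mathcal U\subset\mathbb R^m$ with nonempty interior, and $w_t\in\{1,\dots,L\}$ is the disturbance mode. The $\zeta_t$ are independent standard Gaussian vectors. The map $f=(f_1,\dots,f_L)\in C^\infty(\mathbb R^d,\mathbb R^{nL})$ and the number $\sigma>0$ are known. The probabilities of the modes are not needed.

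We observe the expert on a nonempty open box $O\subseteq\mathbb R^n$, possibly unbounded. Write $p=(x,u)$ and $\Omega=O\times\operatorname{int}\mathcal U$. The symbols $\partial_x$ and $\partial_u$ denote derivatives in the *first* coordinates $x(1)$ and $u(1)$.

### 2.2 Model of the Expert

By the representation theorem of Artzner et al. (1999), the CRMs on $L$ outcomes are exactly the functions
$$\rho(z)=\max_{q\in\mathcal P}q\cdot z,$$
where the *risk envelope* $\mathcal P$ is a nonempty compact convex set of probability vectors. A maximizer is a *worst-case distribution*. The CRM is *polytopic* if $\mathcal P$ is a polytope.

**Definition 1 (Separated Functions).** A function of $(x,u)$ is *separated* if it is the sum of a function independent of $u(1)$ and a function independent of $x(1)$.

Every function $c(x)+e(u)$ is separated. An *expert* is a pair $(C,\mathcal P)$, where $C$ is a bounded, continuous, separated cost on $\mathbb R^n\times\mathcal U$.

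Fix a known discount factor $\gamma\in(0,1)$, and let $g_\sigma$ be the density of $\sigma\zeta_t$. The value function $V$, continuation cost $W$, gamble $Z$ and policy $\pi$ satisfy
$$W=\gamma\,g_\sigma*V,\qquad Z(p)=\big(W(f_1(p)),\dots,W(f_L(p))\big),$$
$$V(x)=-\log\int_{\mathcal U}e^{-C(x,u)-\rho(Z(x,u))}\,du,\qquad \pi(u\mid x)=e^{V(x)-C(x,u)-\rho(Z(x,u))}.\tag{1}$$
The recursion is a $\gamma$-contraction on bounded continuous functions, so it has a unique solution. The function $W$ is real analytic. Primes will denote the corresponding objects for a second expert.

This is a discounted, continuous-control version of the soft recursion of Singh et al. (2017), with risk nested as in Ruszczyński (2010). Assessing modes by a CRM while averaging over the noise within each mode follows the hierarchical model suggested in the conclusion of Singh et al.

**Lemma 1 (Prescribing the Value Function).** *Given a cost $C$ as above, an envelope $\mathcal P'$ and a bounded continuous $V'$, there is a bounded continuous $c(x)$ such that the expert $(C+c,\mathcal P')$ has value function $V'$. Its policy is proportional to $e^{-C-\rho'(Z')}$.*

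*Proof.* Substitute $c=V'+\log\int_{\mathcal U}e^{-C-\rho'(Z')}du$ into (1). ∎

**Definition 2 (Identifying Dynamics).** The dynamics are *identifying* for a class of experts if, whenever two experts in the class have $\pi=\pi'$ on $\Omega$ and $V$ is nonconstant:

- $V'-V$ is constant on $\mathbb R^n$;
- $C'-C$ is constant on $\Omega$;
- $\rho'(Z(p))=\rho(Z(p))$ for all $p\in\Omega$.

**Remark 1.** Some restriction on the cost is necessary: otherwise $C'=V'-\log\pi-\rho'(Z')$ reproduces $\pi$ for every $V'$ and $\mathcal P'$. If $V$ is constant, the expert faces no risk. Finally, Definition 2 recovers everything about $\rho$ that the observed policy contains. By Lemma 1, any CRM agreeing with $\rho$ on $Z(\Omega)$ is compatible with that policy.

Equal policies on $\Omega$ imply that
$$R:=\rho(Z)-\rho'(Z')\quad\text{is separated on }\Omega.\tag{2}$$
It suffices to deduce from (2) that
$$\nabla W'=\nabla W\ \text{ on }\mathbb R^n,\qquad \rho'(Z)=\rho(Z)\ \text{ on }\Omega.\tag{3}$$
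Indeed, Gaussian convolution is injective on bounded continuous functions, so (3) makes $V'-V$ constant. Equation (1) then makes $C'-C$ constant on $\Omega$.

*Goal:* We wish to determine when (2) implies (3), and to make this implication effective with finitely many demonstrations.

## 3 Risk-sensitive IRL: Identification from the Policy

### 3.1 Nondegenerate Dynamics

The *$r$-jet* of a function at a point is the list of its derivatives of order at most $r$. For $z\in\mathbb R^L$ with $z_1\ne z_2$, define
$$\theta(z)=\left(\frac{z_i-z_1}{z_2-z_1}\right)_{i=3}^{L}\in\mathbb R^{L-2}.$$
The set of worst-case distributions for $z$ depends only on $\theta(z)$ and the sign of $z_2-z_1$.

For $y=(y_1,\dots,y_L)\in\mathbb R^{nL}$ and scalar functions $\varphi_j$ on $\mathbb R^n$, put $\varphi(y)=(\varphi_j(y_j))_j$. Call a locally defined vector field $G=(G_1,\dots,G_L)$ on $\mathbb R^{nL}$ *admissible* if it has form (I) below. When $L\le d+1$, forms (II) and (III) are also admissible.

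$$
\begin{aligned}
\text{(I)}\quad &G_j=\nabla\varphi_j(y_j),\\
\text{(II)}\quad &G_j=h_j(\theta(\varphi(y)))\,\nabla\varphi_j(y_j)-h'_j(\theta(\psi(y)))\,\nabla\psi_j(y_j),\\
\text{(III)}\quad &G=\nabla_y\sum_j h_j(\theta(\varphi(y)))\,\psi_j(y_j).
\end{aligned}
$$

Here $\varphi_j,\psi_j,h_j,h_j'$ are arbitrary smooth functions for which the expressions are defined. Set $k=5Ld$.

**Lemma 2 (Rigidity).** *There is a nonzero polynomial $\Delta$ on the space of $(k+2)$-jets of dynamics, depending only on $n,m,L$, with the following property. If $\Delta$ is nonzero at the jet of $f$ at $p$, then each $f_j$ is a submersion at $p$, and for every admissible $G$ defined near $f(p)$,*
$$\partial_x\big[G(f)\cdot\partial_uf\big]\text{ has zero }k\text{-jet at }p\quad\Longrightarrow\quad G(f(p))=0 .$$

*Proof.* Fix one of the admissible forms. It involves at most $4L$ functions, each of at most $d-1$ variables. Let $\tau$ list their $(k+2)$-jets at the relevant points. Then $\tau$ has at most
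$$s=4L\binom{k+d+1}{d-1}$$
entries, and the $(k+1)$-jet of $G$ at $f(p)$ is a rational function of $\tau$.

Let $J$ be the space of $(k+2)$-jets of $f$. The pairs consisting of a point of $J$ and a list $\tau$ that violate the implication form a semialgebraic set. Fix $\tau$ such that some scalar coordinate, say the $\nu$-th, of $G(f(p))$ is nonzero. For $|\alpha|\le k$,
$$\partial^\alpha\partial_x[G(f)\cdot\partial_uf](p)=G(f(p))\cdot\partial^\alpha\partial_x\partial_uf(p)+P_\alpha,$$
where $P_\alpha$ is a polynomial in the derivatives of $f$ of order at most $|\alpha|+1$. By induction on $|\alpha|$, the vanishing of these expressions determines the $\nu$-th coordinate of each $\partial^\alpha\partial_x\partial_uf(p)$ from the remaining entries of the jet. The fiber over $\tau$ therefore has codimension $M=\binom{k+d}{d}$ in $J$.

Since $k+d+1\le 6k/5$,
$$\frac Ms=\frac{(k+1)(k+2)}{4Ld\,(k+d+1)}>1 .$$
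The violating set thus has dimension at most $\dim J-M+s<\dim J$. Projection does not increase semialgebraic dimension, and Zariski closure preserves it (Bochnak et al., 1998, §2.8). Hence a nonzero polynomial vanishes on its projection to $J$.

Let $\Delta$ be the product of these polynomials over the admissible forms, multiplied by the determinants of the $L$ state Jacobians. ∎

**Definition 3 (Nondegeneracy).** Let $\Omega_0\subseteq\Omega$ be the open set where $\Delta$ is nonzero at the jet of $f$. The dynamics are *nondegenerate* if $\Omega\setminus\Omega_0$ is Lebesgue null.

For analytic $f$, it suffices that $\Delta\ne0$ at one point. Nondegeneracy is generic in two senses.

1. For every smooth $f$, the map $f+b$ is nondegenerate for almost every polynomial map $b$ of degree at most $k+2$. Indeed, taking the jet of $b$ at a fixed point is a linear isomorphism onto $J$, and Fubini's theorem applies.
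2. Nondegenerate maps form a dense $G_\delta$ in the compact-open $C^\infty$ topology. Density follows from item 1. For each compact subset of $\Omega$ and each $i$, the condition that $\Delta$ vanish there on a set of measure less than $1/i$ is open.

**Lemma 3 (Null Sets).** *Let $f$ be nondegenerate, let $W$ be analytic and nonconstant, and let $v\in\mathbb R^L\setminus\{0\}$. Then $\nabla W(f_j)\ne0$ for all $j$, and $v\cdot Z\ne0$, almost everywhere in $\Omega$.*

*Proof.* The zero set of $\nabla W$ is null, and preimages of null sets under submersions are null. A smooth function vanishes to infinite order at almost every point of its zero set. If $v\cdot Z$ does so at $p\in\Omega_0$, Lemma 2 with form (I) and $\varphi_j=v_jW$ gives $v_j\nabla W(f_j(p))=0$ for all $j$. This happens only on a null set. ∎

### 3.2 Polytopic Risk Measures

**Theorem 4 (Polytopic Identification).** *Let $L$ be arbitrary and $f$ nondegenerate. Let $W,W'$ be real analytic on $\mathbb R^n$, with $W$ nonconstant, and let $\mathcal P,\mathcal P'$ be polytopes. Then (2) implies (3), and the two models have the same unique worst-case vertex at almost every $p\in\Omega$. In particular, $f$ is identifying for polytopic experts.*

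*Proof.* The sets on which a given pair of vertices $(q,q')$ is worst-case form a finite closed cover of $\Omega_0$, so one of them has interior points. On that interior,
$$R=\sum_j\varphi_j\circ f_j,\qquad \varphi_j=q_jW-q_j'W',\tag{4}$$
and $\partial_x\partial_uR=0$. By Lemma 2, each $\nabla\varphi_j$ vanishes on an open set, and hence everywhere. Summing over $j$ gives $\nabla W=\nabla W'$. Then $(q_j-q_j')\nabla W=0$, so $q=q'$.

Now $Z'-Z$ is a constant multiple of $\mathbf 1=(1,\dots,1)$. By Lemma 3, almost every point has a neighborhood on which both worst-case vertices are unique and constant. The preceding argument shows that they coincide there. Continuity gives (3). ∎

Analyticity can be replaced by reachability and a condition on critical points. The proof of the next result is in Appendix A.3.

**Theorem 5 (No Gaussian Noise).** *Let $\sigma=0$, so that $W=\gamma V$. Let $f$ be nondegenerate, with $f_1(\Omega)$ dense in $\mathbb R^n$. Consider two polytopic experts with the same policy on $\Omega$ and with $V,V'\in C^1$. Suppose that every $q\in\mathcal P$ has positive entries and that $\{\nabla V\neq0\}$ is connected and dense. Then the three conclusions of Definition 2 hold.*

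#### 3.2.1 Example: Linear Systems

Linear systems need not be nondegenerate, but they admit an explicit criterion. Let $f_j=A_jx+B_ju+s_j$ with $A_j$ invertible. Put $K_0=0$ and $K_j=A_j^{-1}B_j$.

**Theorem 6 (Multiplicative Disturbances).** *Consider two polytopic experts with costs of the form $c(x)+e(u)$ and the same policy on $\Omega$.*

*(a) If $K_i-K_j$ has rank $n$ for all $0\le i<j\le L$, and $V$ is nonconstant, then the conclusions of Definition 2 hold.*

*(b) If $K_0,\dots,K_L$ are distinct, and the Fourier support of $V$ lies in no finite union of proper subspaces, then the experts share a worst-case vertex at each point of a dense open subset of $\Omega$.*

*Proof.* Take any open set on which (4) holds; the union of such sets is dense. All mixed state-control derivatives of $\sum_j\varphi_j\circ f_j$ vanish there, and hence on $\mathbb R^d$. The Fourier support of this sum is therefore contained in the set where the state frequency or the control frequency is zero.

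The Fourier support of the $j$-th term is
$$\{(\omega,K_j^T\omega):\omega\in A_j^T\operatorname{supp}\widehat\varphi_j\}.$$
If $(K_j-K_i)^T\omega\neq0$ for all $i\ne j$, including $i=0$, such a point has both frequencies nonzero and belongs to no other term's support. This is impossible. Thus every $\widehat\varphi_j$ is supported in
$$E=\bigcup_{j\ge1}\bigcup_{i\ne j}A_j^{-T}\ker(K_j-K_i)^T.$$
The same holds for the transforms of $W-W'=\sum_j\varphi_j$ and $(q_j-q_j')W=\varphi_j-q_j'(W-W')$.

In case (a), $E=\{0\}$, so these bounded functions are constant. This gives $q=q'$ and (3). In case (b), $W$ has the same Fourier support as $V$, which forces $q=q'$. ∎

**Remark 2.** Purely additive modes, $f_j=F(x,u)+s_j$, are never identifying. Take $\mathcal P=\{q\}$ and any $q'$ with $q_1'>1/2$. A Neumann series gives a bounded continuous solution of
$$\sum_jq_j'V'(\cdot+s_j)=\sum_jq_jV(\cdot+s_j),$$
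and Lemma 1 gives an expert with belief $q'$ and the same policy. This contradicts Definition 2 for suitable $q$, $q'$ and $V$, except in the trivial case where all $s_j$ coincide and there is no risk to identify.

### 3.3 Arbitrary Coherent Risk Measures

We now state the main result. Neither envelope is required to be polytopic, smooth or bounded away from the boundary of the simplex.

**Theorem 7 (Sharp Threshold).**

*(a) Let $L\le n+m+1$ and let $f$ be nondegenerate. If $W,W'$ are real analytic on $\mathbb R^n$ and $W$ is nonconstant, then (2) implies (3) for all CRMs $\rho,\rho'$. In particular, $f$ is identifying for the class of all experts.*

*(b) Let $L\ge n+m+2$ and let $O$ be bounded. There is a nonempty open set of smooth dynamics, each admitting two experts with nonconstant value functions and the same policy on $\Omega$, such that $C'-C$ is nonconstant on $\Omega$ and $\rho'(Z(p))\ne\rho(Z(p))$ for every $p\in\Omega$.*

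*Thus, for bounded $O$, the identifying dynamics contain a dense $G_\delta$ if and only if $L\le n+m+1$.*

The proof is in Appendices A.1 and A.2. For part (a), we first show that the two experts agree on each product $q_j\nabla W(f_j)$ of a worst-case weight and a marginal cost. We then use translation invariance and positive homogeneity to separate the factors.

**Remark 3.** Theorems 4 and 7(a) prove that cost shaping cannot replace risk sensitivity. Under either set of hypotheses, if $\rho$ is not a single expectation on $Z(\Omega)$, then no risk-neutral expert reproduces the policy, whatever its belief and separated cost.

**Remark 4.** The implication from (2) to (3) does not use stationarity. It also identifies $\nabla W$ and $\rho|_{Z(\Omega)}$ from the first-stage policy of a finite-horizon or receding-horizon Boltzmann planner with analytic continuation cost. For this conclusion, the horizon, discount factor and noise level need not be known.

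## 4 Risk-sensitive IRL: Finitely Many Demonstrations

Let $O$ be bounded and let $C=c(x)+e(u)$, where $c,e$ are unknown bounded continuous functions. We observe $2D$ independent pairs $p_i=(x_i,u_i)$. Each $x_i$ has the same density on $O$, bounded above and away from zero, and $u_i\sim\pi(\cdot\mid x_i)$.

Assume a known bound $|V|\le B$, and set
$$\mathcal W=\{\gamma g_\sigma*v:\ v\text{ measurable},\ |v|\le B\}.$$
Let $\mathcal K$ be a class of envelopes containing $\mathcal P$. A candidate $(W',\mathcal P')$ defines $S'=\rho'(Z')$. For $p=(x,u)$ and $\tilde p=(\tilde x,\tilde u)$, write
$$\square S'(p,\tilde p)=S'(x,u)+S'(\tilde x,\tilde u)-S'(x,\tilde u)-S'(\tilde x,u).$$
Swapping the controls of two demonstrations multiplies their joint density by $e^{\square S}$, where $S=\rho(Z)$. The functions $c$ and $e$, the state density and the partition function all cancel.

> **Algorithm 1: Pairwise Risk Inference**
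>
> 1. Group the demonstrations into pairs $(p_{2i-1},p_{2i})$.
> 2. Return a measurable minimizer $(\widehat W,\widehat{\mathcal P})$ over $\mathcal W\times\mathcal K$ of
> $$\sum_{i=1}^D\log\left(1+e^{\square S'(p_{2i-1},p_{2i})}\right).$$

**Theorem 8 (Convergence of Algorithm 1).** *In this setting, let $f$ be nondegenerate, let $V$ be nonconstant, and let $X\subset\mathbb R^n$ be bounded.*

*(a) If $L\le n+m+1$ and $\mathcal K$ contains all envelopes, then*
$$\sup_X|\nabla\widehat W-\nabla W|+\sup_\Omega|\widehat\rho(Z)-\rho(Z)|\to0\quad\text{in probability}.$$

*(b) Let $L$ be arbitrary and let $\mathcal K$ consist of the polytopes with at most $K$ vertices. Let $p$ be uniform on $\Omega$ and independent of the data. Let $q(p)$ and $\widehat q(p)$ be worst-case distributions of the true and estimated models at $p$. Then, for every $\eta>0$,*
$$D^{1/2-\eta}\Big(\sup_X|\nabla\widehat W-\nabla W|+|\widehat q(p)-q(p)|\Big)\to0\quad\text{in probability}.$$

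The proof is in Appendix B. The exponent in (b) does not depend on the dimension, although $c$ and $e$ are only assumed continuous.

## 5 Discussion and Conclusions

For Boltzmann experts with separated costs, Gaussian noise and nonconstant values, one policy generically separates cost from coherent risk on a bounded observed region exactly when $L\le n+m+1$. Polytopic structure removes this bound and permits nearly parametric estimation.

The results also bear on experimental design. Disturbances that change the effect of a control can reveal the expert's weights (Theorem 6). Additive disturbances, such as the leader's maneuvers in the driving game of Singh et al., call for further restrictions on the cost (Remark 2).

Several questions remain. Our proofs need continuous controls and the Boltzmann model, so deterministic experts and finite action sets are not covered. We give no closed form for $\Delta$. Algorithm 1 involves a non-convex optimization, and its guarantee is asymptotic for each fixed expert. Finally, we claim no rate for the stage cost itself, whose recovery from $W$ requires deconvolution.

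## Appendix A: Identification Guarantees

### A.1 Proof of Theorem 7(a)

Worst-case distributions can be discontinuous, whereas Lemma 2 concerns smooth functions. We first bridge this gap.

We use the following linear algebra. Let $M(p)$ be a smooth matrix-valued function and $E$ a constant matrix. On a dense open set, both $M$ and $E(I-M^+M)$ have locally constant rank, where $M^+$ is the pseudoinverse. On that set, $M^+$ and the orthogonal projector $\Pi$ onto $(E\ker M)^\perp$ are smooth, and
$$\Pi E=\Pi EM^+M.\tag{5}$$

**Lemma 9 (Formal Solutions).** *Let $N\subset\mathbb R^d$ be open. For finitely many smooth maps $\alpha_i:N\to\mathbb R$ and $\vartheta_i:N\to\mathbb R^{r_i}$, put*
$$Th=\sum_i\alpha_i\,(h_i\circ\vartheta_i).$$
*Suppose that the $h_i$ are bounded Borel functions and $Th=0$ almost everywhere. Fix $r\geq0$. Then, at almost every point $p$ of a dense open subset of $N$, there are polynomials $\tilde h_i$ such that $\tilde h_i(\vartheta_i(p))=h_i(\vartheta_i(p))$ and $T\tilde h$ has zero $r$-jet at $p$.*

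*Proof.* For smooth $h$, let $j(p)$ list the $r$-jets of the $h_i$ at $\vartheta_i(p)$. The $r$-jet of $Th$ at $p$ equals $M(p)j(p)$, where $M$ is smooth and independent of $h$. Let $E$ extract the values $h_i(\vartheta_i(p))$ from $j(p)$. By (5), on a dense open set,
$$\Pi\,(h_i\circ\vartheta_i)_i=\mathcal L(Th),\tag{6}$$
where $\mathcal L$ is a linear differential operator with smooth coefficients, independent of $h$.

Now let $h$ be bounded and Borel. Take a finite measure on $N$ equivalent to Lebesgue measure. Approximate each $h_i$ by uniformly bounded smooth functions, almost everywhere for the image of this measure under $\vartheta_i$. By dominated convergence, (6) persists in the sense of distributions.

Its right side is zero, so $(h_i(\vartheta_i(p)))_i\in E\ker M(p)$ almost everywhere on the dense open set. A corresponding element of $\ker M(p)$ supplies the Taylor coefficients of $\tilde h$. ∎

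We can now prove Theorem 7(a).

**Step 1: Weighted marginal costs agree.** Suppose first that $W'$ is nonconstant. By Lemma 3, there is an open subset of $\Omega_0$ of full measure on which $Z$ has distinct entries, $Z'$ has distinct entries, and all $\nabla W(f_j)$ and $\nabla W'(f_j)$ are nonzero. Let $N$ be any bounded open box whose closure lies in this subset.

The signs of $Z_2-Z_1$ and $Z_2'-Z_1'$ are constant on $N$. Selecting lexicographically smallest maximizers therefore gives Borel worst-case distributions $q=q(\theta(Z))$ and $q'=q'(\theta(Z'))$.

The function $\rho\circ Z$ is locally Lipschitz. If $q$ is worst-case at $p$, then $\rho(Z)-q\cdot Z$, with this $q$ held fixed, has a minimum at $p$. Hence $\partial_u\rho(Z)=q\cdot\partial_uZ$ almost everywhere, and likewise for the second model.

By (2), difference quotients of $R$ in $u(1)$ do not depend on $x(1)$. Their upper limit along a fixed sequence of increments defines a bounded Borel function $\beta$ of the other $d-1$ coordinates. Thus
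$$\sum_jq_j(\theta(Z))\,\partial_uZ_j-\sum_jq_j'(\theta(Z'))\,\partial_uZ_j'-\beta=0\quad\text{a.e. on }N.$$

Apply Lemma 9, with $r=k+1$, to the functions $q_j,q'_j,\beta$. Differentiating the resulting formal identity by $\partial_x$ removes the polynomial that replaces $\beta$. What remains is the hypothesis of Lemma 2 for form (II), with $\varphi_j=W$ and $\psi_j=W'$. The polynomials take the true values at the base point. Therefore, almost everywhere on a dense open set $N_0\subseteq N$,
$$q_j\nabla W(f_j)=q_j'\nabla W'(f_j),\qquad j=1,\dots,L.\tag{7}$$

If $W'$ were constant, the same argument without the primed terms, taking $h'=0$ and $\psi=\varphi$ in form (II), would give $q_j\nabla W(f_j)=0$ for all $j$. This contradicts $\sum_jq_j=1$. So $W'$ is nonconstant.

**Step 2: A smooth relation for the discrepancy.** On $Y=\{\nabla W\ne0,\ \nabla W'\ne0\}$, define
$$\xi=\frac{\nabla W\cdot\nabla W'}{|\nabla W'|^2}-1 .$$
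Equation (7) gives
$$q_j'-q_j=q_j\,\xi(f_j),\qquad\text{and hence}\qquad \sum_jq_j(\theta(Z))\,\xi(f_j)=0\quad\text{a.e. on }N_0.\tag{8}$$
We claim that on some nonempty open $N_1\subseteq N_0$ there are smooth, possibly signed, functions $h_j$ with
$$\sum_jh_j=1,\qquad\sum_jh_j(\theta(Z))\,\xi(f_j)=0.\tag{9}$$

On an open subset of $N_0$, the map $\theta\circ Z$ has constant rank. Choose local product coordinates $(s,t)$ in which $\theta\circ Z=\iota(s)$ for an embedding $\iota$. Put $\Xi=(\xi(f_j))_j$, and let $F(s)$ be the span of the vectors $\Xi(s,t)$ as $t$ varies.

By (8), Fubini's theorem and continuity in $t$, the probability vector $q(\iota(s))$ is orthogonal to $F(s)$ for almost every $s$. For such $s$ we have $\mathbf1\notin F(s)$.

Near a point where $\dim F(s)$ is maximal, finitely many vectors $\Xi(s,t_i)$ form a smooth basis of $F(s)$. Choose $s_1$ in that neighborhood with $\mathbf1\notin F(s_1)$. For $s$ near $s_1$, project $\mathbf1$ onto $F(s)^\perp$ and normalize the entries to sum to one. Composing with a smooth local left inverse of $\iota$ proves (9).

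Shrink $N_1$ so that $h_{j_0}(\theta(Z))$ is nowhere zero on it, for some fixed $j_0$.

**Step 3: The discrepancy vanishes.** Let $\mathcal R$ be the ring of functions on $Y$ of the form
$$\frac{a}{(|\nabla W|^2|\nabla W'|^2)^r},$$
where $a$ is analytic on $\mathbb R^n$ and $r$ is a nonnegative integer. An element of $\mathcal R$ that vanishes on a nonempty open set is zero. The derivation
$$\mathcal D\psi=\frac{\nabla\psi\cdot\nabla W}{|\nabla W|^2}$$
preserves $\mathcal R$ and satisfies $\mathcal DW=1$. Consider the vector space
$$\mathcal A=\Big\{\psi\in\mathcal R:\ \sum_jh_j(\theta(Z))\,\psi(f_j)=0\text{ on }N_1\Big\}.$$
By (9), $\xi\in\mathcal A$.

For $\psi\in\mathcal A$, the function
$$H(y)=\sum_jh_j\big(\theta(W(y_1),\dots,W(y_L))\big)\,\psi(y_j)$$
satisfies $H\circ f=0$ on $N_1$. Thus $\nabla H(f)\cdot\partial_uf=0$, and Lemma 2 for form (III) gives $\nabla H(f)=0$. Abbreviating $h_i(\theta(Z))$ to $h_i$, this reads
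$$h_i\nabla\psi(f_i)+\kappa_i\nabla W(f_i)=0,\qquad i=1,\dots,L,$$
where $\kappa$ is the gradient at $z=Z$ of $z\mapsto\sum_j\psi(f_j)h_j(\theta(z))$. Taking the inner product with $\nabla W(f_i)$ gives $\kappa_i=-h_i\,(\mathcal D\psi)(f_i)$. In particular,
$$\nabla\psi=(\mathcal D\psi)\nabla W\quad\text{on the open set }f_{j_0}(N_1).\tag{10}$$

The map $\theta$ is invariant under translation by $\mathbf1$ and under scaling, so $\kappa\cdot\mathbf1=0$ and $\kappa\cdot Z=0$. These two identities say that
$$\mathcal D\psi\in\mathcal A\qquad\text{and}\qquad W\mathcal D\psi\in\mathcal A .$$
Since $W^{a+1}\mathcal D^{a+1}=(W\mathcal D-a)W^a\mathcal D^a$, the operators $W^a\mathcal D^b$ preserve $\mathcal A$ for all integers $0\le a\le b$. Consequently,
$$\sum_jZ_j^a\,h_j\,(\mathcal D^{L-1}\xi)(f_j)=0\quad\text{on }N_1,\qquad a=0,\dots,L-1 .$$
The $Z_j$ are distinct, so this Vandermonde system is invertible. Hence $\mathcal D^{L-1}\xi$ vanishes on $f_{j_0}(N_1)$, and therefore on $Y$.

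Suppose that $\xi\ne0$, and let $\psi$ be the last nonzero term of $\xi,\mathcal D\xi,\mathcal D^2\xi,\dots$. Then $\psi\in\mathcal A$ and $\mathcal D\psi=0$. By (10), $\psi$ is constant on a ball, and hence on $Y$. But $\mathcal A$ contains no nonzero constant, because $\sum_jh_j=1$. This contradiction proves $\xi=0$.

**Step 4: Conclusion.** By (8), $q=q'$ almost everywhere on $N_0$. Some $q_j$ is positive on a set of positive measure. By (7), the analytic map $\nabla W-\nabla W'$ then has a non-null zero set, so it vanishes identically.

Thus $Z'=Z+a\mathbf1$ for a constant $a$, and
$$\rho'(Z)=q'\cdot Z'-a=q\cdot Z=\rho(Z)\quad\text{a.e. on }N_0.$$
By continuity the equality holds on $N$. The possible boxes $N$ have dense union, so it holds on $\Omega$. ∎

### A.2 Proof of Theorem 7(b)

Choose $V(x)=\gamma^{-1}e^{\sigma^2/2}\sin x(1)$, so that $W(x)=\sin x(1)$. Let $N$ be a closed ball containing $\overline\Omega$ in its interior. For small $\delta>0$, taking arcsines gives smooth dynamics whose gamble on $N$ is
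$$Z(p)=(0,\tfrac12,\delta p,0,\dots,0).$$
There is room for the $d$ coordinates of $p$ because $L\ge d+2$.

For every $f$ sufficiently $C^1$-close to these dynamics on $N$, we have $Z_2>Z_1$ and $\sum_jZ_j>0$ there. Moreover, the first $d$ coordinates of $\theta\circ Z$ form a diffeomorphism from $N$ onto its image. Fix any such $f$.

Writing $\bar z$ for the mean of the entries of $z$, let
$$\rho(z)=\bar z+\frac1{2L}\,|z-\bar z\mathbf1|.$$
This is a CRM. Off the line $\mathbb R\mathbf1$, its partial derivatives are at least $1/(2L)$.

Choose $\chi\in C_c^\infty(\mathbb R^{L-2})$ with $\chi(\theta(Z))=\rho(Z)/(Z_2-Z_1)$ on $\overline\Omega$. Define $\Psi(z)=(z_2-z_1)\chi(\theta(z))$ when $z_2>z_1$, and $\Psi(z)=0$ otherwise. Then $\Psi$ is positively homogeneous, is invariant under translation by $\mathbf1$, and satisfies $\Psi(Z)=\rho(Z)$ on $\overline\Omega$. It is continuous everywhere and smooth off $\mathbb R\mathbf1$, since $|\theta|\to\infty$ near any point off that line with $z_1=z_2$.

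We check that $\rho'=\rho+t\Psi$ is a CRM for small $t>0$. On the unit sphere of $\mathbf1^\perp$, the Hessians of $\rho$ and $\Psi$ annihilate $z$ and $\mathbf1$. On the orthogonal complement of these two vectors, the first Hessian is $I/(2L)$ and the second is uniformly bounded. By homogeneity and continuity, $\rho'$ is convex for small $t$. Its partial derivatives remain positive, and it retains the two invariances of $\rho$. Thus it is coherent.

Set $V'=V/(1+t)$. Then $\rho'(Z')=\rho(Z)$ on $\overline\Omega$. Apply Lemma 1, starting from the zero cost, to $(V,\mathcal P)$ and to $(V',\mathcal P')$. The resulting experts have the same policy on $\Omega$. There, their costs differ by the nonconstant function $tV/(1+t)$, and $\rho'(Z)=(1+t)\rho(Z)>\rho(Z)$. ∎

### A.3 Proof of Theorem 5

**Lemma 10 (Inversion Formula).** *Let $f$ be nondegenerate. On a dense open set $\Omega_1\subseteq\Omega_0$ there are linear differential operators $\mathcal L_j$ of order at most $k$, with smooth coefficients, such that*
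$$(\nabla\varphi_j)\circ f_j=\mathcal L_j\,\partial_x\partial_u\sum_i\varphi_i\circ f_i$$
*in the sense of distributions, for all $\varphi_1,\dots,\varphi_L\in C^1(\mathbb R^n)$.*

*Proof.* Let $M(p)$ map the $(k+2)$-jets of the $\varphi_i$ at $f_i(p)$ to the $k$-jet of $\partial_x\partial_u\sum_i\varphi_i\circ f_i$ at $p$. Let $E$ extract the gradients. Lemma 2 says that $E\ker M=0$, so (5) gives $E=EM^+M$. This proves the formula for smooth functions. Mollification extends it to $C^1$ functions. ∎

We now prove Theorem 5. Near each point of a dense open subset of $\Omega_1$, equation (4) holds for some pair of vertices. Lemma 10 gives (7) there.

Let $Y=\{\nabla W\ne0\}$. Using $j=1$, $q_1>0$ and the density of $f_1(\Omega)$, we obtain $\nabla W'=\lambda\nabla W$ on a dense subset of $Y$, where $\lambda$ lies in the finite set of ratios $q_1/q_1'$. By continuity this holds throughout $Y$, with $\lambda$ continuous and finite-valued. Since $Y$ is connected, $\lambda$ is constant.

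On a dense open set of points $p$, all $f_j(p)$ lie in $Y$, and (7) gives $q=\lambda q'$. Summing the entries yields $\lambda=1$ and $q=q'$. Continuity gives (3), and (1) completes the proof. ∎

## Appendix B: Convergence of Algorithm 1

Each member of $\mathcal W$ extends to an entire function bounded in modulus by $B\exp(|\operatorname{Im}z|^2/2\sigma^2)$. By Montel's theorem and weak-* compactness of the ball of $L^\infty$, the class $\mathcal W$ is compact for locally uniform convergence of all derivatives. Both choices of $\mathcal K$ are compact in the Hausdorff metric. The map $(W',\mathcal P')\mapsto S'$ is continuous into $C(\overline\Omega)$.

### B.1 Statistical Error

Put $\ell(t)=\log(1+e^t)$, and define the excess loss
$$\mathcal E(S')=\mathbb E[\ell(\square S')-\ell(\square S)].$$
Swapping the two controls changes the sign of $\square S'$ and multiplies the density by $e^{\square S}$. Hence
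$$\mathbb E\,\ell(\square S')=\tfrac12\,\mathbb E\big[\ell(\square S')+e^{\square S}\ell(-\square S')\big].$$
The function $t\mapsto\ell(t)+e^{t_0}\ell(-t)$ is minimized at $t_0$ and is strongly convex on bounded intervals. Since all functions involved are uniformly bounded, there is $a>0$ such that
$$\mathcal E(S')\ge a\,\mathbb E(\square S'-\square S)^2.\tag{11}$$

*Proof of Theorem 8(a).* Compactness gives a uniform law of large numbers, so $\mathcal E(\widehat S)\to0$ in probability. If $\mathcal E(S')=0$, then $\square(S'-S)=0$, so $S'-S$ is separated and Theorem 7(a) gives (3). The error in Theorem 8(a) is therefore a continuous function on a compact space that vanishes wherever $\mathcal E$ does. The claim follows. ∎

For part (b), Cauchy's estimates show that on a bounded set, members of $\mathcal W$ lie within $1/D$ of their Taylor polynomials of degree $O(\log D)$. Discretizing the coefficients and the $K$ vertices gives a $1/D$-net of the functions $S'$ whose cardinality has logarithm $O(\log^{n+1}D)$.

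Since $\ell$ is 1-Lipschitz, (11) bounds the variance of each loss difference by a constant times its mean. By Bernstein's inequality and a union bound, with probability tending to one, every net element has excess loss at most twice its empirical excess loss plus $O(D^{-1}\log^{n+1}D)$. The minimizer has nonpositive empirical excess loss, and the sampling density is bounded below. Therefore, with probability tending to one,
$$\|\square(\widehat S-S)\|^2_{L^2(\Omega^2)}=O(D^{-1}\log^{n+1}D).\tag{12}$$

### B.2 Stability

Given positive numbers $\varepsilon_i\to0$, call a sequence *negligible* if it is $O(\varepsilon_i^{1-\eta})$ for every $\eta>0$.

**Lemma 11 (Extrapolation).** *Let $F_i$ be entire functions, uniformly bounded on each compact subset of $\mathbb C^n$. If their suprema on some real ball are negligible, then so are their suprema on every bounded subset of $\mathbb R^n$.*

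*Proof.* Normalize the ball to be the unit ball. For a real unit vector $v$, apply Hadamard's three circles theorem to
$$w\mapsto F_i\big(v(w+w^{-1})/2\big),\qquad 1\le|w|\le r_1.$$
If $\delta_i\le1$ bounds $|F_i|$ on the unit ball, this function is bounded on $1\le|w|\le r_0$ by a constant times $\delta_i^{1-\log r_0/\log r_1}$, uniformly in $v$. For each fixed $r_0$, we may take $r_1$ arbitrarily large. ∎

**Lemma 12 (Stability).** *Under the hypotheses of Theorem 8(b), suppose that $(W_i,\mathcal P_i)\in\mathcal W\times\mathcal K$ satisfy*
$$\|\square(S_i-S)\|_{L^2(\Omega^2)}\le\varepsilon_i\to0.$$
*Then, along a subsequence, $\sup_X|\nabla W_i-\nabla W|$ is negligible. Along the same subsequence, the distance between the worst-case distributions is negligible at almost every $p\in\Omega$.*

*Proof.* By compactness and Theorem 4, we may assume that $W_i$ converges to $W$ plus a constant. We may also assume that all $\mathcal P_i$ have the same number of distinct vertices $q_i^a$, and that
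$$\frac{q_i^a-q_i^b}{|q_i^a-q_i^b|}\longrightarrow v^{ab}\qquad(a\ne b).$$
Each $v^{ab}$ is a unit vector orthogonal to $\mathbf1$.

By Lemma 3, at almost every $p$ all the numbers $v^{ab}\cdot Z(p)$ are nonzero and the true worst-case vertex $q$ is unique. Fix such a point. On a ball $N$ around $p$, the vertex $q$ remains the unique maximizer. For large $i$, a single vertex $q_i$ of $\mathcal P_i$ is also the unique maximizer throughout $N$, because the signs of $v^{ab}\cdot Z$ determine the ranking of its vertices. Thus, on $N$,
$$S_i-S=\sum_j\varphi_{ij}\circ f_j,\qquad \varphi_{ij}=(q_i)_jW_i-q_jW.$$

Let $R_i=\partial_x\partial_u(S_i-S)$. Averaging $\square(S_i-S)$ over its second argument shows that $S_i-S$ is within $O(\varepsilon_i)$ in $L^2(\Omega)$ of a function of $x$ plus a function of $u$. Hence, for every cutoff $\chi\in C_c^\infty(N)$,
$$\|\chi R_i\|_{H^{-2}}=O(\varepsilon_i).$$
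The sequence $\chi R_i$ is also bounded in every Sobolev space $H^r$. Interpolation and Sobolev embedding make its $C^k$ norm negligible.

Apply Lemma 10 on a closed ball in $N\cap\Omega_1$. Since $f_j$ is a submersion, $\nabla\varphi_{ij}$ is negligible on a fixed ball of $\mathbb R^n$. By Lemma 11, it is negligible on every bounded set. Finally,
$$\nabla W_i-\nabla W=\sum_j\nabla\varphi_{ij},$$
$$\big((q_i)_j-q_j\big)\nabla W=\nabla\varphi_{ij}-(q_i)_j(\nabla W_i-\nabla W).$$
The first identity proves the claim about gradients. Evaluating the second at a point where $\nabla W\neq0$ proves the claim about worst-case distributions. ∎

*Proof of Theorem 8(b).* Consider any deterministic sequence of models obeying the bound (12). By Lemma 12, each subsequence has a further subsequence along which the scaled error in Theorem 8(b) tends to zero for almost every $p$. The scaled error therefore tends to zero in measure along the entire sequence.

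Since the sequence was arbitrary, this convergence is uniform over models obeying (12). The estimator obeys (12) with probability tending to one, and $p$ is independent of the data. ∎
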